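\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bb}{\bar\beta}
\newcommand{\Screen}{\textnormal{\textsc{Screen}}}
\newcommand{\Meas}{\textnormal{\textsc{Measure}}}
\newcommand{\Est}{\textnormal{\textsc{Est}}}

\title{The Price of Safe Exploration in Bi-Criteria\\ Combinatorial Optimization with Bandit Feedback}
\author{Claude}
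\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study submodular cover under noisy bandit feedback when a shortfall in one round cannot be offset by a surplus in another. The learner may pay $\alpha$ times the optimal cost on average, and should deliver a fraction $\beta$ of the required utility in every round. We determine the minimax hard constraint violation. For $n$ unit-cost elements, an optimum larger than a constant, and horizons $T$ between polynomial and exponential in $n$, it is $\Theta(\log n)$ if $\alpha>\frac{\beta}{1-\beta}$, it is $\Theta(n^2)$ if $\ln\frac1{1-\beta}<\alpha<\frac\beta{1-\beta}$, and it is $\Theta(T)$ if $\alpha<\ln\frac1{1-\beta}$. The best ratio that can be learned safely is thus exponentially larger than the greedy ratio. The algorithms run in polynomial time and handle arbitrary costs, which shift the thresholds by at most one. For subadditive costs, we give a black-box reduction from any resilient offline algorithm that keeps the known $\tilde\cO(T^{2/3})$ regret rate and lowers the violation to $\cO(\log T)$. It increases the ratio by a factor of order $1/(1-\beta)$, which is unavoidable.
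\end{abstract}

\section{Introduction}

Sensor networks, monitoring services and marketing campaigns often operate under a coverage requirement. The operator selects a set $S$ of resources, pays $f(S)$, and needs utility $g(S)\ge\kappa$. For additive $f$ and monotone submodular $g$ this is Submodular Cover (SC). The greedy algorithm reaches utility $\beta\kappa$ at $1+\ln\frac1{1-\beta}$ times the optimal cost \citep{wolsey,goyal}.

In many applications, the only way to learn $g$ is to deploy a set and observe a noisy outcome. \citet{source} formalized this as a bi-criteria combinatorial multi-armed bandit (BC-CMAB). They showed that an offline algorithm with $\texttt N$ queries and sensitivity $\delta$ to oracle errors gives regret and cumulative constraint violation (CCV) of order $\tilde\cO(\delta^{2/3}\texttt N^{1/3}T^{2/3})$. Their learner deploys every set that the offline algorithm queries. Greedy begins with singletons, so the requirement can be missed badly for order $T^{2/3}$ rounds. Moreover, CCV is a signed sum. Extra plays of the whole ground set cancel it, although they do nothing for the rounds that went uncovered. An operator needs the answer to a different question:
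\begin{quote}
\emph{Which bi-criteria guarantees can be learned while meeting the constraint in almost every round, and how much violation do the others require?}
\end{quote}

We answer this question for SC in terms of the \emph{hard violation} $\sum_t(\beta\kappa-g(A_t))_+$, where $A_t$ is the set played in round $t$. Under the conditions stated in the abstract, its minimax value among learners with small $\alpha$-regret is
\begin{equation}\label{eq:three}
\begin{cases}
\Theta(\log n) & \text{if }\ \alpha>\frac{\beta}{1-\beta},\\[2pt]
\Theta(n^2) & \text{if }\ \ln\frac1{1-\beta}<\alpha<\frac\beta{1-\beta},\\[2pt]
\Theta(T) & \text{if }\ \alpha<\ln\frac1{1-\beta}.
\end{cases}
\end{equation}
The lower threshold is the classical barrier for value queries. The upper threshold, and the rates on its two sides, are to our knowledge new. If the greedy threshold is $a$, the safe threshold is exactly $e^a-1$. For $99\%$ coverage, the two are about $4.6$ and $99$.

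The difficulty for the algorithm is that the safe region is a level set of the unknown function, and removing a single element may take a set far outside it. The difficulty for the lower bound is that the learner may take many noisy measurements outside the safe region, and combine them with exponentially many measurements inside it.

We prove the following results.
\begin{enumerate}[leftmargin=*]
\item \textbf{A safe greedy algorithm.} Fix a floor $\theta\le\beta$ and call a round unsafe if its utility is below $\theta\kappa$. With logarithmically many unsafe rounds, one can approach the ratio
\begin{equation}\label{eq:astar}
\alpha^\star(\theta,\beta)=\frac{\theta}{1-\theta}+\ln\frac{1-\theta}{1-\beta},
\end{equation}
up to the cost of one element (Theorems~\ref{thm:offline} and~\ref{thm:log}).
\item \textbf{A matching lower bound.} For $\theta>0$, every smaller ratio forces hard violation $\Omega(n^2)$, even with unlimited computation (Theorem~\ref{thm:lower}).
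\item \textbf{The three regimes.} Violation $\cO(n^2)$ suffices all the way down to the greedy threshold (Theorem~\ref{thm:quad}). This completes \eqref{eq:three} (Theorem~\ref{thm:main}).
\item \textbf{A safe black-box reduction.} For monotone subadditive costs, any resilient offline algorithm yields a learner with $\cO(\log T)$ unsafe rounds, whatever $n$, $\texttt N$ and $\delta$ are (Theorem~\ref{thm:box}).
\item \textbf{Several constraints.} With $m$ coverage constraints, the safe threshold lies between $m\lceil\frac\beta{1-\beta}\rceil$ and $\frac m{1-\beta}$, while the unrestricted ratio is logarithmic in $m$ (Theorem~\ref{thm:multi}).
\end{enumerate}
Table~\ref{tab} collects the bounds.

\section{Related Work}

\begin{table}[t]
\caption{Results for the floor $\theta=\beta$. Here $\bb=1-\beta$, $\rho=\min\{1,c_{\max}/f(\OPT)\}$ and $\Gamma=\min\{T,c_{\max}/c_{\min}\}$. Upper bounds on regret take $f_{\max}=1$. Lower bounds use unit costs and a small constant $c$. The first row bounds the signed CCV, and the other rows allow no cancellation.}
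\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
Problem & Ratio $\alpha$ & Regret & Violation & Source\\
\midrule
SC & $1+\ln(1/\bb)$ & $\tilde\cO(n^{4/3}T^{2/3})$ & $\tilde\cO(n^{4/3}T^{2/3})$ & \citet{source}\\
\midrule
SC & $>\beta/\bb+\rho$ & $\cO(n^4\log(n\Gamma))$ & $\cO(\log(n\Gamma))$ & Theorem~\ref{thm:log}\\
SC & $>\ln(1/\bb)+\rho$ & $\cO(n^4\log(n\Gamma))$ & $\cO(n^2+\log\Gamma)$ & Theorem~\ref{thm:quad}\\
SC & any constant & $\le cT$ & $\Omega(\log n)$ & Theorem~\ref{thm:lower}\\
SC & $<\beta/\bb$ & $\le cT$ & $\Omega(n^2)$ & Theorem~\ref{thm:lower}\\
SC & $<\ln(1/\bb)$ & $\le cT$ & $\Omega(T)$ & Theorem~\ref{thm:lower}\\
Subadditive cost & $8(1+\alpha_0)/(\beta_0\bb)$ & $\tilde\cO(\delta^{2/3}\texttt N^{1/3}T^{2/3}+n)$ & $\cO(\log T)$ & Theorem~\ref{thm:box}\\
$m$ constraints & $>m/\bb$ & $\cO(n^4\log(n\Gamma))$ & $\cO(\log(n\Gamma))$ & Theorem~\ref{thm:multi}\\
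$m$ constraints & $<m\lceil\beta/\bb\rceil$ & $\le cT$ & $\Omega(\sqrt{n/\log T})$ & Theorem~\ref{thm:multi}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Offline Bi-Criteria Optimization and Restricted Queries}

Bi-criteria algorithms are known for SC \citep{goyal}, for submodular costs \citep{iyer,crawford}, and under fairness constraints \citep{chenfair}. \citet{fk} give a systematic treatment, including the optimality of the logarithmic ratio. These algorithms may query any set.

The closest lower bound is due to \citet{origin}. They show that the optimal coefficient for monotone submodular maximization drops from $1-1/e$ to $1/2$ when queries must lie in a general convex feasible set, or must be bases of a matroid. The value $1/2$ is the guarantee of stationary points \citep{hassani}, and our curve $\alpha=\beta/(1-\beta)$ is its bi-criteria counterpart. Their query region is known and may never be left. Ours is unknown, and we determine how often it must be left. Our hard functions modify the planted construction of \citet{nw}; see also \citet{vondrak}.

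\subsection{CMAB with Bandit and Semi-bandit Feedback}

\citet{nie} reduce single-objective bandits to robust offline algorithms, and \citet{source} extend the reduction to two criteria. The $T^{2/3}$ lower bound of \citet{tajdini} concerns regret against the greedy solution of each instance, so it does not apply to $\alpha$-regret with slack in $\alpha$. \citet{semi} learn stochastic submodular cover from semi-bandit feedback, with a known utility function and unknown item distributions.

\subsection{Safe Bandits and Hard Constraint Violation}

Violation without cancellation was studied by \citet{yuan} in online convex optimization. Safe exploration has been analyzed for Gaussian processes \citep{sui}, linear constraints \citep{amani} and unstructured arms \citep{chensafe}. Conservative bandits instead protect the cumulative reward \citep{du}. Guarantees for unstructured arms would scale with $2^n$ here, and the other structural assumptions do not cover general submodular constraints.

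\section{Safety of Offline Algorithms}\label{sec:def}

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$. The unknown utility $g:2^\Omega\to[0,1]$ is monotone and submodular, with $g(\emptyset)=0$ and $g(\Omega)\ge\kappa$ for a known $\kappa\in(0,1)$. The cost $f$ is known, as in the treatment of SC by \citet{source}. Except in Theorem~\ref{thm:box}, it is additive: $f(S)=\sum_{z\in S}c_z$ with $0<c_1\le\dots\le c_n$. Let $\OPT$ minimize $f$ subject to $g\ge\kappa$, and put
\[
f^\star=f(\OPT),\qquad f_{\max}=f(\Omega),\qquad \rho=\min\{1,c_{\max}/f^\star\},\qquad \bb=1-\beta .
\]
We work with the normalized utility $u=\min\{1,g/\kappa\}$. It is monotone and submodular, and $u(\OPT)=u(\Omega)=1$. We write $u(X\mid S)=u(S\cup X)-u(S)$ and $S+z=S\cup\{z\}$. Given a floor $\theta\in[0,\beta]$, a set is \emph{safe} if $u(S)\ge\theta$.

Greedy needs values to accuracy about $1/n$, and one such value takes about $n^2$ noisy observations. Even one accurate query to an unsafe set is therefore too expensive. This leads us to distinguish two accuracies.

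\begin{definition}[Safe approximation]
Let $\Screen(S)$ and $\Meas(S)$ return $u(S)$ up to arbitrary errors of at most $\sigma$ and $\epsilon$ respectively. An algorithm is an \emph{$(\alpha,\beta,\theta,\texttt K)$-safe approximation} if, for all such answers,
\begin{enumerate}[label=(\roman*),nosep]
\item its output $P$ satisfies $f(P)\le\alpha f^\star$ and $u(P)\ge\beta+2\sigma$;
\item it calls $\Meas$ only on safe sets;
\item at most $\texttt K$ of its calls to $\Screen$ are on unsafe sets.
\end{enumerate}
\end{definition}

The goal is to keep both $\sigma$ and $\texttt K$ independent of $n$.

\section{Safety Guarantee for the Submodular Cover Problem}

Algorithm~\ref{alg:sg} grows a solution $P$ while a temporary \emph{scaffold} $W_j=\{1,\dots,j\}$ of cheapest elements keeps the utility above the floor. By submodularity, a marginal gain measured on top of the scaffold is a lower bound on the gain at $P$. The scaffold is shortened whenever possible, since a large scaffold hides the gains.

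\begin{algorithm}[t]
\caption{\textsc{Scaffold-Greedy}}\label{alg:sg}
\begin{algorithmic}[1]
\REQUIRE Costs $c_1\le\dots\le c_n$, floor $\theta$, target $\beta$, accuracies $\sigma,\epsilon$.
\STATE $P\gets\emptyset$, $j\gets n$
\LOOP
\WHILE{$j\ge1$ and \big($j\in P$, or else $\tilde\ell:=\Screen(P\cup W_{j-1})$ is at least $\theta+5\sigma$\big)}
\STATE $j\gets j-1$
\ENDWHILE
\STATE $H\gets P\cup W_j$, \ $\hat h\gets\Meas(H)$
\STATE \textbf{if} $j=0$ and ($\hat h\ge\beta+3\sigma$ or $P=\Omega$) \textbf{then return} $P$
\STATE For each $z\notin H$: \ $a_z\gets\Meas(H+z)-\hat h-2\epsilon$, \ $b_z\gets a_z$
\IF{$j\ge1$}
\STATE $L\gets P\cup W_{j-1}$, \ $b_j\gets\hat h-\tilde\ell-\sigma-\epsilon$
\STATE For each $z\notin H$ with $\tilde\ell-\sigma+a_z\ge\theta$: \ $b_z\gets\max\{a_z,\ \Meas(L+z)-\tilde\ell-\sigma-\epsilon\}$\label{line:test}
\ENDIF
\STATE Add to $P$ a maximizer of $b_z/c_z$ among the elements scored in this pass
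\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:offline}
Let $0\le\theta\le\beta<1$, $\gamma\in(0,1]$ and $0<\eta\le\gamma\bb^2/18$. Set $\sigma=\eta^2/10$ and $\epsilon=\sigma/(4n)$. Then Algorithm~\ref{alg:sg} is an $(\alpha,\beta,\theta,\texttt K)$-safe approximation with
\[
\alpha=\alpha^\star(\theta,\beta)+\rho+\gamma/2,\qquad \texttt K=1/\sigma .
\]
If $u(\{z\})\le4\sigma$ for all $z$, it queries no unsafe set. It makes at most $9n^2$ oracle calls, even if the answers are inaccurate.
\end{theorem}

Appendix~\ref{app:offline} contains the proof, which rests on two ideas.

\textbf{Charging Unsafe Queries to Progress:} A screen is unsafe only when the element $j$ has a large marginal value. Every candidate costs at least $c_j$, so the densest candidate then has a large marginal value too. This can happen only a constant number of times.

\textbf{Exchanging Across the Floor:} The floor may lie well inside the jump from $u(L)$ to $u(H)$. Gains at $H$ may then be too small to be useful, while sets near $L$ may be unsafe. Line~\ref{line:test} measures $L+z$ only when submodularity certifies that it is safe. If some optimal element fails this test, we show that exchanging it for $j$ gives a set of cost at most $f^\star$ whose scores still sum to almost $1-\theta$. This is why large elements do not change the leading term of the ratio.

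\section{From Safe Offline Algorithms to Online Bandit Guarantees}

In round $t\le T$ the learner plays $A_t\subseteq\Omega$ and observes a fresh sample from a distribution on $[0,1]$ that depends only on $A_t$ and has mean $g(A_t)$. The $\alpha$-regret and CCV of \citet{source} are the expectations of
\[
\cR=\sum_{t=1}^T f(A_t)-\alpha Tf^\star,\qquad \cV=\sum_{t=1}^T\big(\beta\kappa-g(A_t)\big).
\]
We add the hard violation and the number of unsafe rounds,
\[
\cV^+=\sum_{t=1}^T\big(\theta\kappa-g(A_t)\big)_+,\qquad \cU=\big|\{t\le T:g(A_t)<\theta\kappa\}\big| .
\]
We always have $\cV^+\le\cU$, and $\cV\le\cV^+$ when $\theta=\beta$. Let $\Gamma=\min\{T,c_{\max}/c_{\min}\}$. Hidden constants may depend on $\kappa,\theta,\beta,\gamma$, and in lower bounds on $\alpha$. They do not depend on $n$, $T$ or the instance.

\subsection{Algorithm Description}

The procedure $\Est(S,r,q)$ plays $S$ for $\lceil\ln(2/q)/(2\kappa^2r^2)\rceil$ rounds and returns $\min\{1,\bar g/\kappa\}$, where $\bar g$ is the mean observation. By Hoeffding's inequality, its answer is within $r$ of $u(S)$ with probability at least $1-q$. The learner sets $\eta=\gamma\bb^2/18$ and $q=\gamma/(20n^6\Gamma)$, and runs the following two phases until the horizon ends.
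\begin{enumerate}[leftmargin=*]
\item \textbf{Exploration Phase:} Run Algorithm~\ref{alg:sg} with $\Screen=\Est(\cdot,\sigma,q)$ and $\Meas=\Est(\cdot,\epsilon,q)$. Let $P$ be its output.
\item \textbf{Exploitation Phase:} For $e=1,2,\dots$, call $\Est(P,\sigma,2^{-e}q)$. If an answer is below $\beta+\sigma$, play $\Omega$ from then on.
\end{enumerate}

\subsection{Regret and Violation Analysis}

\begin{theorem}[Logarithmic violation]\label{thm:log}
Let $0\le\theta\le\beta<1$, $\gamma\in(0,1]$ and $\alpha\ge\alpha^\star(\theta,\beta)+\rho+\gamma$. For every $T$, the learner above satisfies
\[
\E\,\cU=\cO(\log(n\Gamma)),\qquad \E\cR\le\cO(f_{\max}n^4\log(n\Gamma)),\qquad \E\cV\le\cO(n^4\log(n\Gamma)).
\]
If $u(\{z\})\le4\sigma$ for all $z$, then $\cU=0$ with probability at least $1-n^{-4}$.
\end{theorem}

\begin{theorem}[Quadratic violation]\label{thm:quad}
Let $\theta=\beta\in(0,1)$ and $\gamma\in(0,1]$. There is a polynomial-time learner that, for every $T$ and every $\alpha\ge\ln(1/\bb)+\rho+\gamma$, satisfies
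\[
\E\,\cU=\cO(n^2+\log\Gamma),\qquad \E\cR\le\cO(f_{\max}n^4\log(n\Gamma)).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:log} and~\ref{app:quad}. The second learner uses the first to reduce the search for $f^\star$ to constantly many budgets. It then spends $\cO(n^2)$ rounds on stochastic gradient ascent.

For the lower bounds, let $\mathcal I(n,k_0)$ be the class of unit-cost instances on $n$ elements with $f^\star\ge k_0$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\kappa\in(0,1)$, $0<\theta\le\beta<1$, $\alpha>0$ and an integer $k_0\ge1$. There is $c>0$ such that the following holds for all large $n$ and all $n\le T\le e^{cn}$. Suppose a learner has $\E\cR\le cT$ on every instance in $\mathcal I(n,k_0)$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item some instance in the class has $\E\cV^+\ge c\log n$;
\item if $\alpha<\alpha^\star(\theta,\beta)$, some instance in the class has $\E\cV\ge cT$ or $\E\cV^+\ge cn^2$;
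\item if $\alpha<\ln(1/\bb)$, some instance in the class has $\E\cV\ge cT$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
We plant a cover of size $k=\Theta(n)$ among decoys. The utility of the decoys grows linearly up to the floor and then follows the greedy curve. Above the floor, planted elements are indistinguishable from decoys, unless a set is already correlated with the planted cover. Below the floor they can be distinguished, but each observation reveals only $\cO(1/k)$ bits. Beating $\alpha^\star$ requires a correlated set, and finding one requires $\Omega(k)$ bits. Appendix~\ref{app:lower} gives the full proof. Part (c) is the classical barrier of \citet{nw}, which our construction contains as a special case.
\end{proof}

\begin{theorem}[The three regimes]\label{thm:main}
Fix $\kappa,\beta\in(0,1)$, $\theta=\beta$, and $\alpha>0$ with $\alpha\notin\{\ln(1/\bb),\beta/\bb\}$. There are $k_0$ and $c>0$ such that, for all large $n$, all $n^7\le T\le e^{cn}$ and every regret budget $\bar R\in[n^6,cT]$, the quantity
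\[
\inf\Big\{\ \sup_{\mathcal I(n,k_0)}\E\cV^+\ :\ \text{learners with }\sup_{\mathcal I(n,k_0)}\E\cR\le\bar R\ \Big\}
\]
has the order given in \eqref{eq:three}. The same holds with $\cU$ in place of $\cV^+$.
\end{theorem}

\begin{proof}
On this class $\Gamma=1$, $f_{\max}=n$ and $\rho\le1/k_0$. Note that $\alpha^\star(\beta,\beta)=\beta/\bb$. In the first two regimes, choose $\gamma$ and $k_0$ so that $\gamma+1/k_0$ is at most the distance from $\alpha$ to the threshold below it. Theorems~\ref{thm:log} and~\ref{thm:quad} give the upper bounds, with regret $\cO(n^5\log n)\le\bar R$. In the third regime, play $\emptyset$ throughout. The lower bounds follow from Theorem~\ref{thm:lower}, since $\cV\le\cV^+\le\cU$ and $T\ge n^2$.
\end{proof}

\begin{remark}
The pair $(1+\ln(1/\bb),\beta)$ used by \citet{source} lies in the middle regime whenever $\beta\ge0.7$. On $\mathcal I(n,k_0)$, its optimal hard violation is therefore $\Theta(n^2)$ throughout this range of horizons.
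\end{remark}

\subsection{General Costs and Several Constraints}

Now let $f$ be any known monotone subadditive cost with $f(\emptyset)=0$ and $f_{\max}\le1$. This includes Submodular Cost Submodular Cover. Following \citet{source}, we call an offline algorithm $\cA$ \emph{$(\alpha_0,\beta_0,\delta,\texttt N)$-resilient} at threshold $\kappa'$ if the following holds. For every monotone submodular $g':2^\Omega\to[0,1]$ with $g'(\emptyset)=0$ and $g'(\Omega)\ge\kappa'$, and every fixed oracle with error below $\epsilon$, it makes at most $\texttt N$ queries and returns $S$ with
\[
\E f(S)\le\alpha_0\min\{f(X):g'(X)\ge\kappa'\}+\delta\epsilon,\qquad \E g'(S)\ge\beta_0\kappa'-\delta\epsilon .
\]
There is no restriction on which sets it queries.

\begin{theorem}[Safe black-box reduction]\label{thm:box}
Let $\theta=\beta\in(0,1)$. Let $\cA$ be $(\alpha_0,\beta_0,\delta,\texttt N)$-resilient at threshold $\bb/4$, with $\beta_0\in(0,1]$ and $\delta,\texttt N\ge1$. For $T\ge\max\{n,\texttt N\}$ and $\alpha=8(1+\alpha_0)/(\beta_0\bb)$, there is a learner that uses $\cA$ as a black box and satisfies
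\[
\E\,\cU=\cO(\log T),\qquad \E\cR\le\cO\big(\delta^{2/3}\texttt N^{1/3}T^{2/3}\log^{1/3}T+n\log T\big).
\]
The constants depend only on $\kappa$, $\beta$ and $\beta_0$.
\end{theorem}

The proof is in Appendix~\ref{app:box}. For unit costs, greedy is resilient with $\alpha_0=1+\ln2$, $\beta_0=1/2$ and polynomial $\delta$ and $\texttt N$. Theorem~\ref{thm:lower}(b) therefore shows that no reduction with logarithmic violation avoids a factor of order $1/\bb$.

Finally, return to additive costs and consider $m$ utilities $g_1,\dots,g_m$, for example one for each demographic group. Each play returns a sample of every $g_i$. A set is feasible if all $g_i\ge\kappa$, and a round is unsafe if some $g_i(A_t)<\beta\kappa$. We assume that $\Omega$ is feasible. Constants may now depend on $m$.

\begin{theorem}[Several constraints]\label{thm:multi}
Let $\beta\in(0,1)$ and $\gamma\in(0,1]$.
\begin{enumerate}[label=(\alph*),nosep]
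\item For $\alpha=m/\bb+\gamma$, some learner has $\E\,\cU=\cO(\log(n\Gamma))$ and $\E\cR\le\cO(f_{\max}n^4\log(n\Gamma))$.
\item For $\alpha<m\lceil\beta/\bb\rceil$, there is $c>0$ such that the following holds for large $n$ and $n\le T\le e^{cn}$. Every learner with $\E\cR\le cT$ on all unit-cost instances has $\E\,\cU\ge c\sqrt{n/\log T}$ on one of them.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:multi}. For comparison, greedy applied to the average of the truncated utilities has ratio $1+\ln(m/\bb)$.

\begin{remark}
Take $m=1$, with $\beta/\bb$ slightly above an integer. Then $\lceil\beta/\bb\rceil$ is arbitrarily close to $\beta/\bb+1$. So the term $\rho$ in Theorem~\ref{thm:log} cannot be dropped.
\end{remark}

\section{Conclusions}

Safe exploration changes which approximation ratios can be learned. For submodular cover with small elements, logarithmic violation is possible above $\beta/(1-\beta)$, and quadratic violation is necessary and sufficient between this ratio and the greedy threshold. A loss of the same order makes any resilient algorithm safe under subadditive costs.

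Several questions remain. We do not settle the behavior exactly at the thresholds, and for arbitrary costs we locate them only within an additive one. Our regret bounds and constants are not optimized. Unknown costs are also open.

\appendix

\section{Proof for the Submodular Cover Problem (Theorem~\ref{thm:offline})}\label{app:offline}

A \emph{pass} is one execution of the outer loop. Its \emph{candidates} are the elements outside $H$, together with $j$ if $j\ge1$. No candidate is in $P$, and if $j\ge1$ every candidate costs at least $c_j$. Call $z$ \emph{tested} if line~\ref{line:test} measures $L+z$. Write $h=u(H)$ and $\ell=u(L)$. The oracle accuracies, submodularity and $2\epsilon\le\sigma$ give
\begin{align}
u(z\mid H)-4\epsilon\le a_z&\le u(z\mid H) &&\text{for } z\notin H,\label{eq:a}\\
b_z&\ge u(z\mid L)-3\sigma &&\text{if $z=j$ or $z$ is tested},\label{eq:b}\\
b_z&\le u(z\mid P) &&\text{for every candidate.}\label{eq:c}
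\end{align}

\noindent\textbf{1. Termination.} Whatever the answers are, every pass but the last adds a new element to $P$. So there are at most $n+1$ passes, $2n+1$ screens and $(n+1)(2n+1)$ measurements, for at most $9n^2$ calls in total. With accurate answers, the output has $u(P)\ge\beta+2\sigma$.

\medskip\noindent\textbf{2. Safety.} The inequality $u(P\cup W_j)\ge\theta+4\sigma$ holds initially. It is preserved when $j$ decreases and when $P$ grows. Hence $H$ and all $H+z$ are safe. For a tested $z$, submodularity and \eqref{eq:a} give
\[
u(L+z)\ge\ell+u(z\mid H)\ge\tilde\ell-\sigma+a_z\ge\theta .
\]
So only safe sets are measured.

A screen of an unsafe set returns less than $\theta+\sigma$. It therefore ends the inner loop, with $j\ge1$ and $\ell<\theta$. In that pass, \eqref{eq:b} gives $b_j\ge h-\ell-3\sigma>\sigma$. The chosen element $z$ has $b_z/c_z\ge b_j/c_j$ and $c_z\ge c_j$, so $b_z>\sigma$. By \eqref{eq:c}, $u(P)$ increases by more than $\sigma$. This happens at most $1/\sigma$ times. If all singletons have $u\le4\sigma$, then every screened set satisfies $u(P\cup W_{j-1})\ge u(P\cup W_j)-4\sigma\ge\theta$.

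\medskip\noindent\textbf{3. Density bound.} Consider a pass that adds an element. If $j\ge1$, then $u(P)\le\ell<\theta+6\sigma$. If $j=0$, then $u(P)<\beta+3\sigma+\epsilon$. In both cases
\begin{equation}\label{eq:before}
u(P)<\beta+\eta .
\end{equation}

\begin{lemma}\label{lem:density}
In such a pass, $\Lambda:=f^\star\max_z b_z/c_z$ satisfies $\Lambda\ge1-\max\{\theta,u(P)\}-2\eta>0$.
\end{lemma}

\begin{proof}
The right side is positive by \eqref{eq:before} and $3\eta<\bb$. If $Q$ is a set of candidates with $f(Q)\le f^\star$ and $\sum_{z\in Q}b_z>0$, then $\Lambda\ge\sum_{z\in Q}b_z$. Let $Q_0=\OPT\setminus H$. Submodularity and \eqref{eq:a} give
\begin{equation}\label{eq:Q0}
\sum_{z\in Q_0}b_z\ge\sum_{z\in Q_0}a_z\ge1-h-4n\epsilon=1-h-\sigma .
\end{equation}
If $j=0$, then $h=u(P)$ and the lemma follows. Suppose $j\ge1$. Then $\ell<\theta+6\sigma$ and $b_j\ge h-\ell-3\sigma$.

\emph{Case 1: $b_j\le\eta$.} Here $h<\theta+9\sigma+\eta$. So \eqref{eq:Q0} is at least $1-\theta-\eta-10\sigma\ge1-\theta-2\eta$.

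\emph{Case 2: some $o\in Q_0$ is not tested.} Then $a_o<\theta-\tilde\ell+\sigma\le\theta-\ell+2\sigma$. The set $Q=(Q_0\setminus\{o\})+j$ costs at most $f^\star$, because $c_j\le c_o$. By \eqref{eq:Q0},
\[
\sum_{z\in Q}b_z\ge(1-h-\sigma)-(\theta-\ell+2\sigma)+(h-\ell-3\sigma)=1-\theta-6\sigma .
\]

\emph{Case 3: $b_j>\eta$ and every element of $Q_0$ is tested.} Let $Q=\OPT\setminus L\subseteq Q_0+j$. Its elements cost at least $c_j$, so $f^\star\ge|Q|c_j$ and $\Lambda\ge|Q|b_j\ge|Q|\eta$. If $|Q|\ge1/\eta$, this gives $\Lambda\ge1$. Otherwise, submodularity and \eqref{eq:b} give
\[
\sum_{z\in Q}b_z\ge1-\ell-3\sigma|Q|\ge1-\theta-6\sigma-3\sigma/\eta\ge1-\theta-\eta.\qedhere
\]
\end{proof}

\noindent\textbf{4. Cost bound.} Let $v_1=\beta+\eta$, and define the convex function
\[
\Phi(v)=\int_0^v\frac{dw}{1-2\eta-\max\{\theta,w\}},\qquad 0\le v\le v_1 .
\]
Suppose that adding $z$ raises $u(P)$ from $v$ to $v'$. By \eqref{eq:c} and Lemma~\ref{lem:density},
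\[
c_z=f^\star b_z/\Lambda\le f^\star(v'-v)\Phi'(v).
\]
For every addition but the last, \eqref{eq:before} gives $v'<v_1$, so $c_z\le f^\star(\Phi(v')-\Phi(v))$. Let $v$ be the value before the last addition. Then
\[
f(P)/f^\star\le\Phi(v)+\min\{c_{\max}/f^\star,\ (1-v)\Phi'(v)\}.
\]
Convexity gives $\Phi(v)+(1-v)\Phi'(v)\le\Phi(v_1)+(1-v_1)\Phi'(v_1)$, so we may replace $v$ by $v_1$ in this bound. Finally, $\alpha^\star(\theta,\beta)=\int_0^\beta dw/(1-\max\{\theta,w\})$ and $\eta\le\bb/18$. Therefore
\[
\Phi(v_1)\le\alpha^\star(\theta,\beta)+\frac{3\eta}{\bb^2}+\frac{2\eta}{\bb},\qquad
(1-v_1)\Phi'(v_1)=\frac{\bb-\eta}{\bb-3\eta}\le1+\frac{4\eta}{\bb}.
\]
It follows that $f(P)/f^\star\le\alpha^\star+\rho+9\eta/\bb^2\le\alpha^\star+\rho+\gamma/2$. \qed

\section{Clean Event Bound and Proof of Theorem~\ref{thm:log}}\label{app:log}

For the analysis, let every procedure continue past the horizon. In the \emph{ideal run}, each answer of $\Est(S,r,\cdot)$ is projected onto $[u(S)-r,u(S)+r]$. The real and ideal runs agree until an answer needs to be projected. Each call uses fresh samples, so the probability that they ever differ is at most the sum of the failure parameters.

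\begin{lemma}\label{lem:deploy}
Let $C_0$ be a constant and $q=\gamma/(2(C_0+1)n^6\Gamma)$. Suppose an exploration phase always lasts at most $T_0=\cO(n^4\log(1/q))$ rounds and makes at most $C_0n^2$ calls $\Est(\cdot,\cdot,q)$. Suppose its ideal run has at most $U_0$ unsafe rounds, always outputs $P$ with $u(P)\ge\beta+2\sigma$, and has $\E f(P)\le(\alpha-\gamma/2)f^\star$. When followed by the exploitation phase, it gives
\[
\E\,\cU\le U_0+\cO(\log(n\Gamma)),\qquad \E\cR\le(T_0+1)f_{\max},\qquad \E\cV\le T_0+\cO(\log(n\Gamma)).
\]
\end{lemma}

\begin{proof}
The two runs differ with probability $p\le(C_0n^2+1)q\le\gamma/(2n^4\Gamma)$. So exploration has at most $U_0+pT_0=U_0+\cO(\log(1/q))$ unsafe rounds in expectation.

Condition on the real output $P$. If $u(P)\ge\beta$, no exploitation round has $u<\beta$. If $u(P)<\beta$, each call causes the switch to $\Omega$ with probability at least $1/2$. The expected number of plays of $P$ is then at most $\sum_e2^{1-e}\,\cO(e+\log(1/q))=\cO(\log(1/q))$. This proves the bounds on $\cU$ and $\cV$.

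The ideal run never switches to $\Omega$. Hence
\[
\E\cR\le T_0f_{\max}+pTf_{\max}-\tfrac\gamma2Tf^\star .
\]
If $\Gamma=T$, then $pT\le1$. If $\Gamma=c_{\max}/c_{\min}$, then $pf_{\max}\le pnc_{\max}\le\frac\gamma2c_{\min}\le\frac\gamma2f^\star$.
\end{proof}

For Theorem~\ref{thm:log}, apply Theorem~\ref{thm:offline} to the ideal run. The lemma then holds with $C_0=9$ and $U_0=\sigma^{-1}\lceil\ln(2/q)/(2\kappa^2\sigma^2)\rceil$. If all singletons have $u\le4\sigma$, the ideal run has no unsafe round, and $p\le n^{-4}$. \qed

\section{Algorithm and Proof for Theorem~\ref{thm:quad}}\label{app:quad}

The next lemma combines known tools: one online learner per greedy stage \citep{sg}, online gradient ascent \citep{zink}, and pipage rounding \citep{ageev,ccpv} in the form used by \citet{fk}. Fix $0<\eta\le\gamma\bb^2/18$, and let $K$ be the least integer with $(1+\eta)^{-K}\le\bb-3\eta$.

\begin{lemma}\label{lem:trial}
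For each budget $B$ there is a \emph{trial} of $\cO(n^2)$ rounds whose output always has $f(S)\le(K+1)\eta B+\min\{c_{\max},B\}$. If $B\ge f^\star$, then $u(S)\ge\beta+\eta$ with probability at least $\eta\kappa$.
\end{lemma}

\begin{proof}
Discard the elements that cost more than $B$, and output $\emptyset$ if none remain.

\noindent\textbf{1. A smooth extension.} For a positive vector $x$, draw independent $N_z\sim\mathrm{Poisson}(x_z)$ and set $R=\{z:N_z\ge1\}$. Let $G(x)=\E g(R)/\kappa$. Differentiating the inclusion probabilities, and separately the Poisson likelihood, gives
\[
\partial_zG(x)=\frac{\E[g(R+z)-g(R)]}{\kappa}=\frac{\E[g(R)(N_z/x_z-1)]}{\kappa}.
\]
By the first form, $\nabla G$ is nonnegative and nonincreasing in $x$. For $B\ge f^\star$ it also gives
\begin{equation}\label{eq:grad}
\langle\nabla G(x),\mathbf 1_{\OPT}\rangle\ge1-G(x).
\end{equation}
By the second form, one play of $R$ with observation $Y$ gives an unbiased estimate $d_z=Y(N_z/x_z-1)/\kappa$ of the gradient, with $\E d_z^2\le1/(\kappa^2x_z)$.

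\noindent\textbf{2. The stages.} Let $w_z=\eta B/(nc_z)$ and $\|v\|^2=\sum_zv_z^2/w_z$. Let $\mathcal P$ be the set of vectors $y$ with $0\le y_z\le1$ and $\langle c,y\rangle\le B$. Put $M=\lceil n^2/(\kappa^2\eta^3)\rceil$ and $\lambda=\kappa/\sqrt{\eta M}$. Start at $x=w$ and perform $K$ stages.

A stage starts with $y^1=0$. For $i=1,\dots,M$, it obtains an estimate $d^i$ at $x+\eta y^i$ and lets $y^{i+1}$ be the $\|\cdot\|$-projection of $(y^i_z+\lambda w_zd^i_z)_z$ onto $\mathcal P$. It then draws $y$ uniformly from $y^1,\dots,y^M$ and replaces $x$ by $x'=x+\eta y$.

Suppose $B\ge f^\star$, so that $\mathbf 1_{\OPT}\in\mathcal P$. Projection is nonexpansive, so expanding $\|y^{i+1}-\mathbf 1_{\OPT}\|^2$ and telescoping gives
\[
\sum_i\langle d^i,\mathbf 1_{\OPT}-y^i\rangle\le\frac{\|\mathbf 1_{\OPT}\|^2}{2\lambda}+\frac\lambda2\sum_i\sum_zw_z(d^i_z)^2 .
\]
We have $\|\mathbf 1_{\OPT}\|^2=nf^\star/(\eta B)\le n/\eta$. Since $x\ge w$, we also have $\E\sum_zw_z(d_z^i)^2\le n/\kappa^2$. Taking expectations and dividing by $M$,
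\[
\E\langle\nabla G(x'),\mathbf 1_{\OPT}-y\rangle\le\frac n{\kappa\sqrt{\eta M}}\le\eta .
\]
Because the gradient is nonincreasing, $G(x')-G(x)\ge\eta\langle\nabla G(x'),y\rangle$. Together with \eqref{eq:grad}, this yields
\[
1-\eta-\E G(x')\le\frac{1-\eta-\E G(x)}{1+\eta}.
\]
After $K$ stages, $\E G(x)\ge1-\eta-(1+\eta)^{-K}\ge\beta+2\eta$. For every $B$, the final vector has $\langle c,x\rangle\le(K+1)\eta B$.

\noindent\textbf{3. Rounding.} Let $p_z=1-e^{-x_z}\le x_z$. The multilinear extension of $g$ at $p$ equals $\kappa G(x)$. While two coordinates $z,z'$ are fractional, move $p$ along $e_z/c_z-e_{z'}/c_{z'}$ to one of the two ends of this line in the cube, choosing the end so that the mean displacement is zero. Each move preserves the cost and makes a coordinate integral. The multilinear extension is convex on the line by submodularity, so its expectation does not decrease. Round up the last fractional coordinate. No plays are needed.

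The resulting set $S$ has the stated cost. If $B\ge f^\star$, then $\E g(S)/\kappa\ge\beta+2\eta$. Since $g/\kappa\le1/\kappa$, we get $\Prob(g(S)/\kappa\ge\beta+\eta)\ge\eta\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
As $\eta\to0$, we have $(K+1)\eta\to\ln(1/\bb)$. Fix $\eta$ so small that
\[
(1+\eta)(K+1)\eta+2\eta\le\ln(1/\bb)+\gamma/2 .
\]
Define $\sigma$ and $\epsilon$ as in Theorem~\ref{thm:offline}, and let $C=2/\bb$. The exploration phase has three steps.
\begin{enumerate}[nosep]
\item Run Algorithm~\ref{alg:sg} with $\theta=\beta$, and call its output $P_0$.
\item For each budget $B=(1+\eta)^if(P_0)/C$, from $i=0$ up to the first budget that is at least $f(P_0)/\eta$, run $\lceil\ln(C/\eta)/(\eta\kappa)\rceil$ independent trials. Screen each output.
\item Let $P$ be the cheapest set among $P_0$ and the outputs whose answer is at least $\beta+3\sigma$.
\end{enumerate}
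There are $\cO(1)$ trials. So the ideal run has $\cO(n^2+\log(1/q))$ unsafe rounds, and it always gives $u(P)\ge\beta+2\sigma$. By Theorem~\ref{thm:offline}, it also gives $f(P)\le f(P_0)\le Cf^\star$.

Condition on $P_0$. If $f(P_0)\le\eta f^\star$, then $f(P)\le\eta f^\star$. Otherwise some budget lies in $[f^\star,(1+\eta)f^\star]$. With probability at least $1-\eta/C$, one of its trials has $u\ge\beta+\eta\ge\beta+4\sigma$ and passes the screen. In either case,
\[
\E f(P)\le\big[(1+\eta)\big((K+1)\eta+\rho\big)+\eta\big]f^\star\le(\alpha-\gamma/2)f^\star .
\]
Lemma~\ref{lem:deploy}, with a suitable constant $C_0$, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All instances have unit costs, $g=\kappa u$, and Bernoulli observations. We use two standard inequalities, the second for an arbitrary event $\mathcal E$:
\begin{equation}\label{eq:kl}
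\KL(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')},\qquad
\KL(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}-\ln2 .
\end{equation}

\subsection{Parts (b) and (c)}

In this subsection we also allow $\theta=0$, and we assume $\alpha<\alpha^\star(\theta,\beta)$. The case $\theta=0$ will give part (c), since $\alpha^\star(0,\beta)=\ln(1/\bb)$ and neither $\cR$ nor $\cV$ depends on $\theta$.

\medskip\noindent\textbf{1. The instances.} Let $\xi\in(0,1/2)$, with $4\xi<\theta$ if $\theta>0$. Put $\vartheta=\max\{0,\theta-4\xi\}$ and $s_0=\vartheta/(1-\vartheta)$, and define
\[
\phi(x)=\begin{cases}e^{-x}&0\le x\le\xi,\\ e^{-\xi}(1+\xi-x)&\xi\le x\le1,\end{cases}
\qquad
\psi(y)=\begin{cases}1-(1-\vartheta)y&0\le y\le s_0,\\ (1-\vartheta)e^{s_0-y}&y\ge s_0.\end{cases}
\]
Both functions take values in $(0,1]$ and are decreasing, convex, differentiable and $1$-Lipschitz. Also $\psi(\alpha^\star(\vartheta,\beta))=\bb$. As $\xi\to0$, the value $\psi(\alpha)$ therefore tends to a limit larger than $\bb$. Fix $\xi$ so that
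\[
\Delta:=\psi(\alpha)-\bb-2\xi>0 .
\]
Let $s_1=s_0+1+\ln(1/\xi)$, $D=\lceil2s_1/\xi\rceil$ and $k=\lfloor n/D\rfloor$. Fix $k$ disjoint blocks of $D$ elements. The hidden set $O=\{O_1,\dots,O_k\}$ contains one uniform element of each block, chosen independently. For a set $S$, write $x=|S\cap O|/k$, $y=|S\setminus O|/k$ and $s=x+y$. Define $u_O(\emptyset)=u_0(\emptyset)=0$ and, for $S\ne\emptyset$,
\[
u_O(S)=\min\{1,\ 1+\xi-\phi(x)\psi(y)\},\qquad u_0(S)=\min\{1,\ 1+\xi-\psi(s)\}.
\]

The marginal gains of $-\phi(x)\psi(y)$ are $(\phi(x)-\phi(x+1/k))\psi(y)$ and $\phi(x)(\psi(y)-\psi(y+1/k))$. They are nonnegative, and nonincreasing in both $x$ and $y$. Truncating at $1$ and lowering the value at $\emptyset$ preserve monotone submodularity. So $u_O$ is monotone and submodular.

Since $\phi(1)\le\xi$, we have $u_O(O)=1$. Since $u_O(S)\le\xi+s$, we get $(1-\xi)k\le f^\star\le k$. Thus the instance lies in $\mathcal I(n,k_0)$ for large $n$.

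Call $S$ \emph{revealing} if $s<s_1$ and $x>\xi$. Call it \emph{small} if $\theta>0$ and $s<s_0+\xi$.

\begin{lemma}\label{lem:hard}
Suppose $S$ is not revealing. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $u_O(S)\le1-\psi(s)+2\xi$;
\item if $S$ is not small, then $u_O(S)=u_0(S)$;
\item if $S$ is small, then $u_O(S)\le\theta-\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s\ge s_1$, then $S$ is not small, and $y\ge s-1$ gives $\psi(s)\le\psi(y)\le\xi$. Both functions equal $1$, and (i) and (ii) hold.

Otherwise $x\le\xi$. Then $\phi(x)\psi(y)\ge e^{-\xi}\psi(s)\ge\psi(s)-\xi$, which gives (i). If $S$ is not small, then $y\ge s_0$, so $\phi(x)\psi(y)=e^{-x}\psi(y)=\psi(s)$. If $S$ is small, then $\psi(s)\ge1-\vartheta-\xi$, and (i) gives $u_O(S)\le\vartheta+3\xi=\theta-\xi$.
\end{proof}

\noindent\textbf{2. A revealing set must be played.} Suppose that $\E\cR\le cT$ and $\E\cV\le cT$ for every $O$, where $c\le\kappa\Delta/4$. Let $\mu=-\psi'(\alpha)\in(0,1]$. Convexity of $\psi$ and Lemma~\ref{lem:hard}(i) show that every non-revealing set satisfies
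\[
\beta-u_O(S)+\mu(s-\alpha)\ge\Delta .
\]
For every set, the left side is at least $-1-\alpha$. Let $\pi$ be the probability, over $O$ and the run, that a revealing set is played. Since $\cR\ge\sum_t(|A_t|-\alpha k)$, summing over rounds gives
\[
\frac{T\Delta}2\ge\frac{\E\cV}\kappa+\frac{\mu\,\E\cR}k\ge T\big((1-\pi)\Delta-\pi(1+\alpha)\big).
\]
Hence $\pi\ge\pi_0:=\Delta/(2(\Delta+1+\alpha))$.

\medskip\noindent\textbf{3. A censored experiment.} Fix an integer $M$ and run the same learner with altered feedback. In the first $M$ rounds in which it plays a small set, the observation has mean $\kappa u_O(A_t)$. In all other rounds it has mean $\kappa u_0(A_t)$. Let $Z$ consist of the learner's random seed and all observations, and let $\mathbb P_O$ be its law given $O$.

If $O$ and $O'$ differ in one block, then $|u_O-u_{O'}|\le2/k$ everywhere. Nonempty sets have means in $[\xi\kappa,\kappa]$, and the empty set has mean zero under both. At most $M$ rounds depend on the hidden set, so the chain rule and \eqref{eq:kl} give
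\[
\KL(\mathbb P_O\,\|\,\mathbb P_{O'})\le\frac{C_1M}{k^2},\qquad C_1=\frac{4\kappa}{\xi(1-\kappa)} .
\]
Let $O_{-i}$ denote all coordinates of $O$ other than $O_i$. The coordinates are independent, so the mutual information satisfies
\[
I(O;Z)=\sum_{i=1}^kI(O_i;Z\mid O_1,\dots,O_{i-1})\le\sum_{i=1}^kI(O_i;Z\mid O_{-i})\le\frac{C_1M}k .
\]
The last step bounds each term by the largest pairwise divergence, using convexity of $\KL$.

For a fixed $S$ with $s<s_1$, the count $|S\cap O|$ is a sum of $k$ independent Bernoulli variables with total mean at most $s_1k/D\le\xi k/2$. By Hoeffding's inequality, $S$ is revealing with probability at most $e^{-\xi^2k/2}$. Take $c$ so small that $T\le e^{\xi^2k/4}$.

Let $\mathcal E$ be the event that some $A_t$ is revealing. It is determined by $(O,Z)$. Under the product of their marginal laws, it has probability at most $Te^{-\xi^2k/2}\le e^{-\xi^2k/4}$. By \eqref{eq:kl}, its probability in the censored experiment is at most
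\[
\frac{C_1M/k+\ln2}{\xi^2k/4}\le\frac{\pi_0}2,
\]
when $M=\lfloor\pi_0\xi^2k^2/(16C_1)\rfloor$ and $k$ is large.

\medskip\noindent\textbf{4. Return to the real experiment.} By Lemma~\ref{lem:hard}(ii), the two experiments can be coupled to agree up to and including the choice of the first set that is either revealing or the $(M+1)$-st small set. Consider the event that a revealing set is played, with at most $M$ small sets before the first one. By step 3, it has probability at most $\pi_0/2$ in the real experiment.

By step 2, with probability at least $\pi_0/2$, more than $M$ small sets therefore precede the first revealing set. If $\theta>0$, Lemma~\ref{lem:hard}(iii) gives $\E\cV^+\ge\pi_0M\xi\kappa/2=\Omega(n^2)$ on average over $O$. This proves (b). If $\theta=0$, no set is small, so the supposition in step 2 is false. This proves (c).

\subsection{Part (a)}

We use a change of measure in the style of \citet{lai}. Fix a set $X$ of $k_0$ elements. For $e\notin X$, let
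\[
u_e(S)=\frac\theta2\cdot\frac{|S\cap X|}{k_0}+\Big(1-\frac\theta2\Big)\mathbf 1[e\in S].
\]
Then $f^\star=k_0+1$. If $N_e$ counts the rounds with $e\notin A_t$, then $\cV^+\ge\theta\kappa N_e/2$.

Let $\mathbb P_e$ be the law of the run on this instance. Let $\mathbb Q$ be its law when the indicator is replaced by $1$, which does not depend on $e$. The means under $\mathbb Q$ lie in $[\kappa/2,\kappa]$, so
\[
\KL(\mathbb P_e\,\|\,\mathbb Q)\le\frac{2\kappa}{1-\kappa}\,\E_eN_e .
\]
Put $J=4(\alpha(k_0+1)+1)$ and $\mathcal E_e=\{N_e\le T/2,\ \sum_t|A_t|\le JT\}$. At most $2J$ of these events can occur together. So some $e$ has $\mathbb Q(\mathcal E_e)\le2J/(n-k_0)$.

If $\E_eN_e>T/8$, we are done, because $T\ge n$. Otherwise, $\E_e\cR\le T$ and two applications of Markov's inequality give $\mathbb P_e(\mathcal E_e)\ge1/2$. Then \eqref{eq:kl} gives $\E_eN_e=\Omega(\log n)$. \qed

\section{Algorithm and Proof for Theorem~\ref{thm:box}}\label{app:box}

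Order the elements so that $f(\{1\})\le\dots\le f(\{n\})$. Set
\[
\sigma=\bb/16,\qquad q=T^{-3},\qquad \epsilon=\Big(\frac{\texttt N\ln T}{\delta T}\Big)^{1/3},\qquad \bar K=\frac8{\beta_0\bb}.
\]
The first term of the claimed regret bound is of order $T\delta\epsilon$. If $\delta\epsilon>1/\bar K$, then always playing $\Omega$ proves the theorem. Otherwise, the learner runs Algorithm~\ref{alg:box}. It answers a query $X$ of $\cA$ with $\Est(H\cup X,\epsilon/3,q)-\Est(H,\epsilon/3,q)$. Within one run of $\cA$, each set is estimated once and the answer is reused.

\begin{algorithm}[H]
\caption{\textsc{Safe Bi-Criteria CMAB Algorithm}}\label{alg:box}
\begin{algorithmic}[1]
\STATE $P\gets\emptyset$
\FOR{$j=n,\dots,1$}
\STATE $H\gets P\cup W_j$, \ $L\gets P\cup W_{j-1}$
\IF{$\Est(L,\sigma,q)<\beta+2\sigma$}
\IF{$\Est(H,\sigma,q)<\beta+8\sigma$}
\STATE Run $\cA$ on $g'=u(\cdot\mid H)$ with threshold $\bb/4$, and add its output to $P$
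\ENDIF
\STATE $P\gets P+j$
\ENDIF
\ENDFOR
\STATE Play $P$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

There are at most $n(\texttt N+3)\le4T^2$ calls to $\Est$. The real and ideal runs thus differ with probability at most $4/T$, which adds $\cO(1)$ to each bound. We analyze the ideal run. Call an iteration a \emph{repair} if its outer condition holds, and let $K$ be the number of repairs.

\medskip\noindent\textbf{1. Safety.} We claim that $u(H)\ge\beta+\sigma$ in every iteration, and that the same holds for the final $P$. Initially $H=\Omega$. Without a repair, the next set is $L$, which passed the test. After a repair, the next set contains $H$. This proves the claim.

Every set played during exploration, other than $L$, contains $H$ and is safe. An unsafe $L$ causes a repair. Hence $\cU=\cO(K\log T)$.

\medskip\noindent\textbf{2. Gain and cost of a repair.} In a repair, $u(L)<\beta+3\sigma<1$. So $\OPT\not\subseteq W_{j-1}$, and monotonicity of $f$ gives $f(\{j\})\le f^\star$.

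If $\cA$ is not run, then $u(H)\ge\beta+7\sigma$. Adding $j$ raises $u(P)$ by at least $u(H)-u(L)\ge4\sigma=\bb/4$.

If $\cA$ is run, then $g'(\OPT)=1-u(H)>7\sigma>\bb/4$, so $\OPT$ is feasible for its instance. We may imagine that the estimates for all sets are drawn before the run, independently of the coins of $\cA$. They form a fixed oracle with error below $\epsilon$. Resilience gives an output $S$ with $\E f(S)\le\alpha_0f^\star+\delta\epsilon$ and
\[
\E\,u(S\mid P)\ge\E\,u(S\mid H)\ge\beta_0\bb/4-\delta\epsilon\ge1/\bar K .
\]
So, conditionally on the past, every repair raises $u(P)$ by at least $1/\bar K$ in expectation. By subadditivity, it raises $f(P)$ by at most $(1+\alpha_0)f^\star+\delta\epsilon$ in expectation.

\medskip\noindent\textbf{3. Summation.} Since $u\le1$, summing the gains gives $\E K\le\bar K$. Therefore $\E\,\cU=\cO(\log T)$ and $\E f(P)\le\alpha f^\star+\bar K\delta\epsilon$. Exploration lasts $\cO(n\log T+\texttt N\epsilon^{-2}\log T)$ rounds in expectation, and $\texttt N\epsilon^{-2}\ln T=T\delta\epsilon$. Hence $\E\cR\le\cO(n\log T+T\delta\epsilon)$. \qed

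\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\noindent\textbf{Part (a).} As in \citet{krause}, let $u=\frac1m\sum_i\min\{1,g_i/\kappa\}$. This function is monotone and submodular, and it equals $1$ exactly on the feasible sets. If $u(S)\ge\beta':=1-\bb/m$, then $g_i(S)\ge\beta\kappa$ for every $i$.

Implement $\Est$ by averaging the $m$ truncated empirical means, with $\ln(2m/q)$ in place of $\ln(2/q)$. The bounds on $\cU$ and $\cR$ in Theorem~\ref{thm:log} use the observations only through the guarantee of $\Est$. Apply them with floor and target $\beta'$, and note that $\alpha^\star(\beta',\beta')+1=m/\bb$.

\medskip\noindent\textbf{Part (b).} Let $r=\lceil\beta/\bb\rceil$, so that $(r-1)/r<\beta$. Assign each element independently and uniformly to one of $m$ groups $G_1,\dots,G_m$. Independently choose a uniform $o\in\Omega$. Use Bernoulli observations with
\[
g_i(S)=\kappa\min\{1,\ |S\cap G_i|/r+\mathbf 1[o\in S]\}.
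\]
These functions are monotone and submodular, and $f^\star=1$. Call a set \emph{short} if it has fewer than $r$ elements of some group. A short set without $o$ is unsafe. A set that is not short costs at least $mr$, and all its means equal $\kappa$.

Choose $\nu\in(0,1/4)$ with $(1-3\nu)(1-\nu)mr>\alpha$. Fix the learner's seed and the uniform variables that generate the observations. Define the \emph{reference run} by deleting the term $\mathbf 1[o\in S]$. In this run, the $l$-th short set played is determined by the times of the first $l$ short plays and the bits observed in the first $l-1$ of them. So the first $M$ short sets belong to a family of at most $M(2^mT)^M$ sets that does not depend on the groups.

By a Chernoff bound, a fixed set of size at least $L\ge2mr$ is short with probability at most $me^{-L/(8m)}$. Take $L=C_2M\log T$ for a large constant $C_2$. A union bound shows that, with probability at least $1-\nu$, each of the first $M$ short sets has fewer than $L$ elements.

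Now take $M=\lfloor c_2\sqrt{n/\log T}\rfloor$, with $c_2$ so small that $ML\le\nu n$ and $M\le\nu T$. For small $c$ we have $M\ge1$. Since $o$ is independent of the reference run, with probability at least $1-2\nu$ it lies in none of these short sets.

The element $o$ changes the means only on short sets that contain it. On the event just described, the real run therefore agrees with the reference run through the $M$-th short play, or through the horizon if there are fewer. Then either $\cU\ge M$, or the total cost is at least $(T-M)mr$.

Suppose $\E\,\cU\le\nu M$ on every instance. Then $\Prob(\cU\ge M)\le\nu$, and on average over the instances
\[
\E\cR\ge\big[(1-3\nu)(1-\nu)mr-\alpha\big]T .
\]
For small $c$ this exceeds $cT$, a contradiction. \qed

\end{document}
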